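# Inversion Bias of Random Sampling Matrices from Four Moments, with Application to De-biasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Row sampling gives an unbiased estimate of a Gram matrix, but a biased estimate of its inverse. Niu, Liao, Ling and Mahoney (2025) described this *inversion bias* through a self-consistent equation, using a leave-one-out analysis and martingale inequalities. In this paper, we give a short and elementary proof of their main theorem. We expand the inverse to third order and bound the remainder by one fourth moment. The resulting error is also smaller: for sketch size $m$ and $\theta=\rho_{\max}d_{\rm eff}/m$, the term $\theta^{3/2}\log n/\log\log n$ becomes $\theta^2$. The expansion also identifies a term of order $1/m$ that is missing from the printed statement, and we show that this term cannot be removed. The guarantee for de-biased sampling follows by rescaling the rows.

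## 1 Introduction

Random sketching is a basic tool of randomized numerical linear algebra (RandNLA). It replaces a tall matrix $A\in\mathbb R^{n\times d}$ by a sketch $SA$ with $m\ll n$ rows, usually scaled so that $\mathbb E[A^\top S^\top SA]=A^\top A$. Regression and second-order optimization, however, use the *inverse* $(A^\top S^\top SA+C)^{-1}$, where $C$ is a positive semi-definite (p.s.d.) regularizer. This inverse is biased, and averaging over independent sketches does not help.

For sub-gaussian sketches, a scalar rescaling removes most of the bias (Dereziński et al., 2021a,b). For row sampling, the bias depends on the direction. Niu et al. (2025, Theorem 3.1) found that the expected inverse is close to $(A^\top DA+C)^{-1}$, where the diagonal matrix $D$ solves a nonlinear system of $n$ equations.

Their proof uses techniques designed for sketch sizes proportional to the dimension. Yet their hypothesis already makes the sketched matrix a small perturbation of its mean. It therefore suffices to expand the random inverse and the deterministic one separately, and to compare the results.

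### 1.1 Our Contributions

1. We determine the inversion bias of any random sampling scheme up to an error of $15\theta^2$ (Theorem 3.1). The whole proof is in Appendix B. Its only probabilistic citation is the matrix Bernstein inequality, used once to show that the sketch is rarely close to singular.
2. We deduce the theorem of Niu et al. with a better dependence on the accuracy $\epsilon$, no dependence on $n$, and no requirement that $\delta\le m^{-3}$ (Corollary 3.2). One proviso must be added, and $m\ge3/\epsilon$ suffices. The printed statement is false without a proviso (Remark 2.6), and the one we use is necessary up to a constant (Proposition 3.4).
3. We show that de-biased sampling is a special case of the same theorem, so it needs no second analysis (Proposition 4.1).

### 1.2 Related Work

**Inversion bias.** The notion of an $(\epsilon,\delta)$-unbiased estimator and its leave-one-out analysis come from Dereziński et al. (2021b); see also Dereziński et al. (2021a) and Garg et al. (2024). The self-consistent equation and the de-biasing weights studied here are due to Niu et al. (2025), whose proof is the only earlier one we know. It splits the sample into three blocks, removes one and then two rows, and controls a maximum of $n$ quadratic forms by a martingale Rosenthal inequality of order $\log n$. A self-bounding argument then closes the estimate. Niu et al. (2026) restate the theorem for $C=0$ and extend the same method to oblique projections. We use none of these steps.

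**Expansions of the inverse.** Computing a bias by Taylor expansion is the classical delta method. Song (2025) uses Neumann series to correct regression adjustments, extending the leverage-based correction of Lei and Ding (2021). Liu and Schäfer (2026) expand the bias of sketched ridge regression, with bounds that depend on the ridge parameter and on a sub-gaussian norm of the sketch. Here we keep the remainder as a p.s.d. matrix and take its expectation *before* its norm, which avoids such factors and all logarithms.

**Matrix moments.** Bounding a crossing pairing by a non-crossing one is a familiar step in proofs of the matrix Khintchine inequality (Buchholz, 2001; Tropp, 2016). We need only its simplest instance, which we prove directly.

### 1.3 Notations and Organization of the Paper

We write $a_i^\top$ for row $i$ of $A$, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the p.s.d. order. The shorthand $\pm M\preceq N$ means $-N\preceq M\preceq N$. An event $\zeta$ has complement $\neg\zeta$ and indicator $\mathbf 1_\zeta$, and $\mathbb E_\zeta$ is expectation conditional on it. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

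Section 2 gives the setting and the earlier statement. Section 3 states our results, Section 4 treats de-biasing, and Section 5 concludes. The results of Section 3 are proved in the appendices.

## 2 Preliminaries on Random Sampling

Fix $A\in\mathbb R^{n\times d}$ of rank $d$ and a p.s.d. matrix $C\in\mathbb R^{d\times d}$, and put $H=A^\top A+C$.

**Definition 2.1 (Random sampling).** Draw $i_1,\dots,i_m$ independently from a distribution $\{\pi_i\}_{i=1}^n$ with all $\pi_i>0$. The sampling matrix $S\in\mathbb R^{m\times n}$ has rows $e_{i_s}^\top/\sqrt{m\pi_{i_s}}$.

**Definition 2.2 (Leverage scores and approximation factor).** Let $\ell_i=a_i^\top H^{-1}a_i$, $d_{\rm eff}=\sum_i\ell_i$, and $\rho_{\max}=\max_i\ell_i/(\pi_id_{\rm eff})\ge1$. We also set

$$t_i=\frac{\ell_i}{m\pi_i},\qquad \theta=\max_i t_i=\frac{\rho_{\max}d_{\rm eff}}{m}.$$

**Definition 2.3 (Self-consistent weights).** We denote by $D$ any diagonal matrix with positive diagonal entries such that

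$$D_{ii}=\frac{m}{m+a_i^\top(A^\top DA+C)^{-1}a_i/\pi_i},\qquad i=1,\dots,n.\tag{1}$$

A solution exists whenever $\theta<1$. Indeed, on the cube $[1-\theta,1]^n$ we have $A^\top DA+C\succeq(1-\theta)H$. The right-hand side of (1) therefore maps this cube continuously into itself, and has a fixed point by Brouwer's theorem. Our results hold for every positive solution.

**Definition 2.4 (Unbiased estimator).** A random p.s.d. matrix $\tilde X$ is an $(\epsilon,\delta)$-unbiased estimator of $X$ if there is an event $\zeta$ with $\Pr(\zeta)\ge1-\delta$ such that

$$(1+\epsilon)^{-1}X\preceq\mathbb E_\zeta[\tilde X]\preceq(1+\epsilon)X,\qquad \tilde X\preceq KX\ \text{ on }\zeta,$$

where $K\ge1$ is a constant. Our upper bounds all have $K=2$.

With $L_n=\log n/\log\log n$ for $n\ge3$, the earlier result reads as follows.

**Statement 2.5 (Niu et al., 2025, Theorem 3.1, as printed).** *There is a constant $c$ such that, if $\delta\le m^{-3}$ and*

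$$m\ge c\,\rho_{\max}d_{\rm eff}\left(\log(d_{\rm eff}/\delta)+(L_n/\epsilon)^{2/3}\right),\tag{2}$$

*then $(A^\top S^\top SA+C)^{-1}$ is an $(\epsilon,\delta)$-unbiased estimator of $(A^\top DA+C)^{-1}$.*

**Remark 2.6 (On Statement 2.5).** The statement fails for very small $\epsilon$. Take $d=1$, $C=0$, $a_i=n^{-1/2}$ and $\pi_i=1/n$, so that $\rho_{\max}=d_{\rm eff}=1$. Then $A^\top S^\top SA=1$ for every sample, while (1) gives $A^\top DA=1-1/m$. Whatever the event $\zeta$, the conclusion thus requires $\epsilon\ge1/(m-1)$. But for any $c$, the choice $n=m^2$, $\delta=m^{-3}$, $\epsilon=m^{-5/4}$ satisfies (2) once $m$ is large.

The cause is a dropped term. The original proof bounds its term $Z_1$ by $72/m$, and later absorbs this into $O(L_n\theta^{3/2})$. Its estimates actually add up to $O(L_n\theta^{3/2}+1/m)$.

This leaves the following question.

> *Can this bound be proved directly, and for exactly which $\epsilon$ is Statement 2.5 true?*

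## 3 Fourth-moment Analysis of Inversion Bias for Random Sampling

Definition 2.4 is invariant under congruence, so we normalize by $H$. Let

$$b_i=H^{-1/2}a_i,\qquad \Sigma=\sum_{i=1}^n b_ib_i^\top,\qquad \Delta=H^{-1/2}A^\top(S^\top S-I)AH^{-1/2}.$$

Then $\|b_i\|^2=\ell_i$, $0\preceq\Sigma\preceq I$, $\operatorname{tr}\Sigma=d_{\rm eff}$, and $\Delta\succeq-\Sigma$. The two inverses to be compared become

$$Q=H^{1/2}(A^\top S^\top SA+C)^{-1}H^{1/2}=(I+\Delta)^{-1},\qquad R=H^{1/2}(A^\top DA+C)^{-1}H^{1/2}.$$

Since (1) forces $D\preceq I$, we always have $R\succeq I$.

**Theorem 3.1 (Inversion bias for random sampling: fourth-moment analysis).** *Suppose that $m\ge300\,\rho_{\max}d_{\rm eff}\max\{1,\log(d_{\rm eff}/\delta)\}$. Then the event $\zeta=\{\Delta\succeq-I/2\}$ has probability at least $1-\delta$. On this event $0\prec Q\preceq2I\preceq2R$, and*

$$\Big\|\,\mathbb E_\zeta[Q]-R+\frac{\Sigma^2}{m}\Big\|\le15\,\theta^2.\tag{3}$$

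*Heuristic derivation of Theorem 3.1.* We outline the idea here; the proof is in Appendix B. Let $V=\sum_it_ib_ib_i^\top$. Since $\Delta$ is small and centered, we expect

$$\mathbb E_\zeta[Q]\simeq I+\mathbb E[\Delta^2]=I+V-\Sigma^2/m.$$

Equation (1) suggests $D_{ii}\simeq1-t_i$, and hence $R\simeq(I-V)^{-1}\simeq I+V$. The matrix $V$ cancels in the difference. What remains is governed by $\mathbb E[\Delta^3]$ and $\mathbb E[\Delta^4]$, both of norm $O(\theta^2)$.

Written as a condition on the sketch size, Theorem 3.1 gives Statement 2.5 in a corrected and stronger form.

**Corollary 3.2 (Sketch size for a prescribed bias).** *If*

$$\text{(a)}\quad m\ge1200\,\rho_{\max}d_{\rm eff}\left(\log(d_{\rm eff}/\delta)+\epsilon^{-1/2}\right)\qquad\text{and}\qquad\text{(b)}\quad m\ge3\|\Sigma\|^2/\epsilon,$$

*then $(A^\top S^\top SA+C)^{-1}$ is an $(\epsilon,\delta)$-unbiased estimator of $(A^\top DA+C)^{-1}$.*

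**Remark 3.3 (Corollary 3.2 versus Statement 2.5).** Take $c=1200$. Since $(L_n/\epsilon)^{2/3}\ge\epsilon^{-1/2}$, condition (2) implies (a). For $d_{\rm eff}\ge\delta$, it also gives

$$m\epsilon\ge L_n(c\rho_{\max}d_{\rm eff})^{3/2}m^{-1/2}.$$

Hence (2) implies (b) as well whenever $m\le L_n^2(\rho_{\max}d_{\rm eff})^3$. This is exactly the range $1/m\le L_n\theta^{3/2}$ in which the absorption described in Remark 2.6 is legitimate.

Outside this range, no other choice of event can avoid (b).

**Proposition 3.4 (Necessity of condition (b)).** *Let $A$, $C$ and $\{\pi_i\}$ be arbitrary with $d_{\rm eff}\ge1$. Assume (a) and $\delta\le m^{-3}$. If the conclusion of Corollary 3.2 holds with some event and some constant $K$ in Definition 2.4, then $m\ge\|\Sigma\|^2/(3K\epsilon)$.*

Corollary 3.2 and Proposition 3.4 are proved in Appendix C.

## 4 Application to De-biased Random Sampling

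Niu et al. (2025, Proposition 3.2) proposed the re-weighted sampling matrix

$$\check S=\operatorname{diag}\big\{(1-t_{i_s})^{-1/2}\big\}_{s=1}^m\,S,$$

and analyzed it by a second leave-one-out argument. Its guarantee follows from Theorem 3.1 alone.

**Proposition 4.1 (De-biasing for general random sampling).** *If $m\ge1200\,\rho_{\max}d_{\rm eff}\max\{\epsilon^{-1/2},\log(d_{\rm eff}/\delta)\}$ and $m\ge3/\epsilon$, then $G=(A^\top\check S^\top\check SA+C)^{-1}$ is an $(\epsilon,\delta)$-unbiased estimator of $H^{-1}$.*

*Proof.* Put $D'=\operatorname{diag}\{1-t_i\}_{i=1}^n$ and $A'=(D')^{-1/2}A$, and use primes for the quantities attached to $A'$. Then $\check SA=SA'$ and $A'^\top D'A'+C=H$. At $D'$, the right-hand side of (1) for $A'$ equals

$$\Big(1+\frac{t_i}{1-t_i}\Big)^{-1}=1-t_i,$$

so $D'$ solves (1) for $A'$ exactly.

Since $H'\succeq H$, we have $\ell_i'\le\ell_i/(1-t_i)\le2\ell_i$. Thus $\theta'\le2\theta$ and $d'_{\rm eff}\le2d_{\rm eff}$, and Theorem 3.1 applies to $A'$. It gives $G\preceq2H^{-1}$ on $\zeta'$, and

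$$\pm\big(\mathbb E_{\zeta'}[G]-H^{-1}\big)\preceq\Big(60\theta^2+\frac1m\Big)(H')^{-1}\preceq\frac\epsilon2H^{-1}.$$

The claim follows because $1-\epsilon/2\ge(1+\epsilon)^{-1}$. ∎

The term $1/m$ is needed here too: in the example of Remark 2.6, $G=1-1/m$ while $H=1$.

## 5 Conclusions and Perspectives

Once the sketch is large enough to be reliably invertible, the first four moments of the sampling error determine its inversion bias up to $O(\theta^2)$. This yields the characterization of Niu et al. and their de-biasing rule, with a smaller error and the correct range of validity. The argument needs $\theta$ to be small, so it does not replace leave-one-out methods when $m$ is close to $d_{\rm eff}$. It would be interesting to see whether it also shortens the analysis of oblique projections in Niu et al. (2026).

## Appendix A. A Useful Lemma

**Lemma A.1 (Intrinsic matrix Bernstein; Tropp, 2015, Theorem 7.7.1, after Minsker, 2017).** *Let $Z_1,\dots,Z_m$ be independent, centered, symmetric random matrices with $\|Z_s\|\le L$ and $\sum_s\mathbb E[Z_s^2]\preceq B$, where $B\ne0$. For $u\ge\|B\|^{1/2}+L/3$,*

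$$\Pr\Big(\lambda_{\max}\Big(\sum_sZ_s\Big)\ge u\Big)\le\frac{4\operatorname{tr}B}{\|B\|}\exp\Big(-\frac{u^2/2}{\|B\|+Lu/3}\Big).$$

## Appendix B. Proof of Theorem 3.1

The proof has four steps:

1. bound the moments of $\Delta$ up to order four;
2. bound $p=\Pr(\neg\zeta)$;
3. expand $\mathbb E_\zeta[Q]$; and
4. expand $R$.

Recall that $\theta\le1/300$ and that $V=\sum_it_ib_ib_i^\top\preceq\theta\Sigma$.

**Step 1: Moments.** Let $X_s=b_{i_s}b_{i_s}^\top/(m\pi_{i_s})$, which has mean $\Sigma/m$, and let $Y_s=X_s-\Sigma/m$. Then $\Delta=\sum_sY_s$ is a sum of i.i.d. centered matrices. Both $X_s$ and its mean lie between $0$ and $\theta I$, so $\|Y_s\|\le\theta$.

When a power of $\Delta$ is multiplied out, any product in which some index occurs exactly once has mean zero. As $X_s^2=t_{i_s}X_s$, this gives

$$\mathbb E[\Delta^2]=m\,\mathbb E[Y_1^2]=V-\Sigma^2/m\preceq\theta\Sigma\preceq\theta I.\tag{4}$$

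As $\pm Y_1^3\preceq\theta Y_1^2$, it also gives

$$\|\mathbb E[\Delta^3]\|=\|m\,\mathbb E[Y_1^3]\|\le\theta^2.\tag{5}$$

For the fourth power, we get

$$\mathbb E[\Delta^4]=m\,\mathbb E[Y_1^4]+m(m-1)\Big(\mathbb E[Y_1^2Y_2^2]+\mathbb E[Y_1Y_2^2Y_1]+\mathbb E[Y_1Y_2Y_1Y_2]\Big).$$

Here $m\,\mathbb E[Y_1^4]\preceq\theta^2m\,\mathbb E[Y_1^2]\preceq\theta^3I$. By (4) and independence, each term in parentheses is $\preceq(\theta/m)^2I$:

- the first equals $(\mathbb E[Y_1^2])^2$;
- the second is $\preceq(\theta/m)\,\mathbb E[Y_1^2]$, by averaging over $Y_2$ first;
- the third is dominated by the second, because $J=Y_1Y_2-Y_2Y_1$ satisfies $0\preceq\mathbb E[JJ^\top]=2\,\mathbb E[Y_1Y_2^2Y_1]-2\,\mathbb E[Y_1Y_2Y_1Y_2]$.

Therefore

$$\mathbb E[\Delta^4]\preceq(\theta^3+3\theta^2)I\preceq4\theta^2I.\tag{6}$$

**Step 2: The event.** If $\|\Sigma\|\le1/2$, then $p=0$ because $\Delta\succeq-\Sigma$. Otherwise $\operatorname{tr}\Sigma/\|\Sigma\|\le2d_{\rm eff}$. Lemma A.1 with $Z_s=-Y_s$, $L=\theta$, $B=\theta\Sigma$ and $u=1/2$ then gives

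$$p\le8d_{\rm eff}\,e^{-3/(28\theta)}\le\big(d_{\rm eff}\,e^{-1/(20\theta)}\big)\big(8e^{-1/(20\theta)}\big)\le\delta\,\theta^2.\tag{7}$$

The last step uses the hypothesis on $m$ and the inequality $8e^{-x/20}\le x^{-2}$ for $x\ge300$. In particular $\Pr(\zeta)\ge1-\delta$. On $\zeta$ we have $I+\Delta\succeq I/2$, so $0\prec Q\preceq2I$.

**Step 3: The random inverse.** Let $P=-\Delta+\Delta^2-\Delta^3$. On $\zeta$,

$$0\preceq Q-I-P=\Delta^2Q\Delta^2\preceq2\Delta^4.$$

Off $\zeta$, we use $\pm P\preceq2(I+\Delta^4)$. This follows by applying $|x|+x^2+|x|^3\le2(1+x^4)$ to the eigenvalues of $\Delta$. Reading $\mathbf 1_\zeta(Q-I)$ as zero off $\zeta$, we thus have, for every sample,

$$\pm\big(\mathbf 1_\zeta(Q-I)-P\big)\preceq2\Delta^4+2\cdot\mathbf 1_{\neg\zeta}\,I.\tag{8}$$

Taking unconditional expectations and using (6) gives

$$\big\|(1-p)\,\mathbb E_\zeta[Q-I]-\mathbb E[P]\big\|\le8\theta^2+2p.$$

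Removing the factor $1-p$ costs at most $p$, since $\|Q-I\|\le1$ on $\zeta$. By $\mathbb E[\Delta]=0$, (4) and (5), the matrix $\mathbb E[P]$ is within $\theta^2$ of $V-\Sigma^2/m$. With (7), we obtain

$$\big\|\mathbb E_\zeta[Q]-I-V+\Sigma^2/m\big\|\le9\theta^2+3p\le12\theta^2.\tag{9}$$

**Step 4: The deterministic inverse.** Let $\mu=\min_iD_{ii}\in(0,1]$. Then $\mu H\preceq A^\top DA+C\preceq H$, so $I\preceq R\preceq I/\mu$. Equation (1) can be written as $1-D_{ii}=D_{ii}\,b_i^\top Rb_i/(m\pi_i)$, and hence

$$D_{ii}\,t_i\le1-D_{ii}\le D_{ii}\,t_i/\mu.$$

At an index where $D_{ii}=\mu$, the upper bound gives $1-\mu\le\theta$. For every $i$, it follows that

$$0\le1-D_{ii}\le\theta,\qquad(1-\theta)\,t_i\le1-D_{ii}\le\frac{t_i}{1-\theta}.$$

Since $\sum_ib_ib_i^\top\preceq I$, the matrix $W=\sum_i(1-D_{ii})b_ib_i^\top$ therefore satisfies $\|W\|\le\theta$ and $\|W-V\|\le\theta^2/(1-\theta)$. Finally, $R=(I-W)^{-1}=I+W+W^2R$, so

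$$\|R-I-V\|\le\frac{2\theta^2}{1-\theta}\le3\theta^2.\tag{10}$$

The triangle inequality, (9) and (10) give (3). ∎

## Appendix C. Proofs of the Remaining Results in Section 3

### C.1 Proof of Corollary 3.2

It suffices to show that $Q$ is an $(\epsilon,\delta)$-unbiased estimator of $R$.

Suppose first that $d_{\rm eff}\ge\epsilon/2$. Then $\log(d_{\rm eff}/\delta)\ge\log\epsilon\ge-\frac34\epsilon^{-1/2}$, by $\log x\le x/e$ at $x=\epsilon^{-1/2}$. Hence (a) gives

$$1/\theta\ge300\max\{\epsilon^{-1/2},\log(d_{\rm eff}/\delta)\}.$$

Theorem 3.1 applies, and together with (b) it yields $\|\mathbb E_\zeta[Q]-R\|\le15\theta^2+\epsilon/3\le\epsilon/2$. The claim follows from $R\succeq I$ and $1-\epsilon/2\ge(1+\epsilon)^{-1}$.

In the degenerate case $d_{\rm eff}<\epsilon/2$, no conditioning is needed. Both $I+\Delta$ and $R^{-1}$ dominate $I-\Sigma\succeq(1+\epsilon)^{-1}I$, so $Q$ and $R$ are $\preceq(1+\epsilon)I$. Also $R\succeq I$, and $Q\succeq I-\Delta$ gives $\mathbb E[Q]\succeq I$. Thus $\mathbb E[Q]$ and $R$ both lie between $I$ and $(1+\epsilon)I$, which proves the claim. ∎

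### C.2 Proof of Proposition 3.4

Let $\zeta$ now be the event given by the hypothesis. Since $d_{\rm eff}\ge1$, we have $\theta\ge1/m$, and so $p=\Pr(\neg\zeta)\le m^{-3}\le\theta^2$. Condition (a) gives $\theta\le\sqrt\epsilon/1200$.

Steps 1 and 4 of Appendix B do not involve the event. In particular $R\preceq2I$, so on $\zeta$ we have $0\prec Q\preceq2KI$ and $\|Q-I\|\le2K-1$. Inequality (8) then holds with $2K\Delta^4$ in place of $2\Delta^4$, and the bound in (9) becomes

$$(8K+1)\theta^2+(2K+1)p\le12K\theta^2.$$

Combining this with (10) and the assumed unbiasedness, we get

$$\frac{\|\Sigma\|^2}{m}\le\|\mathbb E_\zeta[Q]-R\|+15K\theta^2\le2\epsilon+15K\theta^2\le3K\epsilon.\qquad∎$$
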